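# Stable Linear Recurrences with a Rounding Margin Are Counting Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

R-RASP, which combines counting with finite automata, gives a sufficient condition for length generalization in linear RNNs (LRNNs). We prove converses under a margin assumption. Consider a non-expansive linear recurrence with arbitrary real weights and unbounded state. If its outputs keep a fixed distance from every rounding boundary, then its rounded output is computed by a deterministic finite automaton that sums integer weights. This extends Rabin's isolated cut-point theorem to unbounded memory. The result also holds up to any finite length. For a single head with fixed margin and weight scale, it shows that the worst-case training length is $2^{\Theta(d)}$ in the state dimension $d$.

We then consider deep networks whose heads read clipped activations and keep their margin on a regular superset of their inputs. Gated DeltaNets of this kind, with closed gate ranges, recognize exactly R-RASP with resettable counters. General stable networks recognize a strictly larger class, in which counts can also be copied. The obstruction to copying persists without a margin, provided the gates take finitely many values and the count itself must be tracked. Finally, two natural weakenings of the margin assumption each admit uncountably many languages.

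## 1 Introduction

C-RASP (Yang & Chiang, 2024; Huang et al., 2025) is a successful predictor of length generalization in Transformers. Anonymous (2026) extended this approach to LRNNs and Hybrid models. Their language R-RASP adds finite automata to C-RASP, and an idealized learner generalizes on every task with an R-RASP program. Their results do not say whether R-RASP captures all such tasks, or how long the training inputs must be.

A converse has to deal with everything a real-valued recurrence might do, including slow decay, irrational rotation and noncommuting mixtures of the two. The classical tool is the theorem of Rabin (1963): a non-expansive system with *bounded* state and a margin recognizes only regular languages. That theorem cannot describe LRNNs that count, because a counter is unbounded.

We prove an analogue for unbounded state. In the model of Anonymous (2026), the state is exact and the output of each head is rounded. We assume that this rounding tolerates a small error in the output. Our contributions are as follows.

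- **A margin forces counting.** The rounded output of a stable head with a margin is computed by a counting automaton. Its size does not depend on precision or context length (Theorem 1). For fixed margin and scale, this determines the training length of a head up to the constant in the exponent (Corollary 2).
- **Exact RASP characterizations.** We identify the languages of deep LRNNs and Hybrids with clipped head inputs, length-independent attention weights, and a margin for each head on a regular superset of its inputs (Theorem 3, Corollary 4). R-RASP is one operation short of each resulting class.
- **A separation between architectures.** With finitely many gate values, recurrences of spectral norm at most one cannot track a count subject to commit and rollback. This holds at every depth, in exact arithmetic and without a margin. One stable two-dimensional head tracks this count exactly (Theorem 5).
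- **The assumptions are needed.** With real weights, a margin at only one threshold, or only on the inputs that a deep head actually receives, permits uncountably many languages (Theorem 7).

| Recurrent heads | Languages, under the assumptions of Theorem 3 | RESET | LEDGER |
|---|---|---|---|
| Gated DeltaNet with closed gate ranges | R-RASP[since] | yes | no |
| Spectral norm at most one | R-RASP[since] | yes | no |
| Non-expansive in some norm | R-RASP[reg] | yes | yes |

Table 1: **Key results.** The two tasks are defined in Section 3.4. Neither is in R-RASP.

## 2 Background & Preliminaries

### 2.1 Sequence Model Architectures

**Recurrent heads:** A *head* over a finite alphabet $\Gamma$ has real parameters $A_a\in\mathbb R^{d\times d}$ and $b_a,q_a\in\mathbb R^d$ for each $a\in\Gamma$. It computes

$$s_\varepsilon=0,\qquad s_{wa}=A_as_w+b_a,\qquad f(wa)=q_a^\top s_{wa}.$$

It outputs $F(w)$, the integer nearest to $f(w)$, with ties rounded up. Rescaling $q_a$ covers rounding to any fixed number of fractional bits. A matrix-valued state is a collection of such heads.

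A head is *stable with scale* $\rho\ge1$ if some norm satisfies

$$\|A_ax\|\le\|x\|,\qquad |q_a^\top x|\le\|x\|,\qquad \|b_a\|\le\rho$$

for all $a$ and $x$. It is *Euclidean* if this norm is a multiple of the Euclidean norm. Mamba, DeltaProduct and Kimi Delta Attention have Euclidean heads. So does Gated DeltaNet (Yang et al., 2025b; Grazzi et al., 2025), where

$$A=\alpha(I-\beta kk^\top),\qquad b=\beta vk,\qquad \|k\|_2=1,\quad v\in\mathbb R.$$

Like Petty et al. (2026), we use the closed gate ranges $\alpha\in[0,1]$ and $\beta\in[0,2]$.

**Networks:** A *network* is a stack of residual layers made of heads and of MLPs with ReLU and Heaviside activations. Embeddings, MLPs and output projections have rational weights. A word is accepted if a designated coordinate is positive at its last position.

A head sees the residual vectors at a fixed number of recent positions, with each coordinate clipped to a fixed range. We call this view a *letter*. Activations have bounded denominators, so there are finitely many letters. The MLPs see unclipped values. Clipping is a restriction relative to Anonymous (2026), and stands in for the normalization that bounds head inputs in practice.

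**Hybrid models:** A network may also contain causal attention heads with rounded outputs. Their values are rational functions of the letter. Their unnormalized weights are positive rationals determined by the query letter and the key letter, as in fixed-precision attention (Yang et al., 2025a).

### 2.2 R-RASP and Margins

An R-RASP program (Anonymous, 2026) defines a finite sequence of Boolean and integer values at each position $i$. It may use:

- symbol tests, Boolean connectives, constants, addition, subtraction, conditionals and comparisons;
- counts $\#[j\le i]\,P(j)$ of earlier predicates;
- tests $g(1)\cdots g(i)\in B$, where $B$ is a subset of a finite monoid and the element $g(j)$ is determined by earlier predicates at $j$.

These *prefix products* also express the periodic and local operations of R-RASP. A word is accepted if the last predicate holds at its last position. All languages below consist of nonempty words.

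**Definition 1 (Margin).** Let $\Omega\subseteq\Gamma^*$ be regular, recognized by a morphism $h$ into a monoid with $m$ elements. A head has *margin $\gamma\in(0,\frac12]$ on $\Omega$ up to length $n$* if

$$\operatorname{dist}\big(f(w),\mathbb Z+\tfrac12\big)\ge\gamma\qquad\text{for all }w\in\Omega\text{ with }1\le|w|\le n.$$

A network is *reliable up to length $n$* if every recurrent head is stable and has such a margin on some regular $\Omega$ containing all letter sequences of length at most $n$ that it receives. It is *reliable* if this holds with $n=\infty$.

The basic case is $\Omega=\Gamma^*$, with $m=1$. Other choices of $\Omega$ account for input formats, convolution windows and finite-state lower layers.

## 3 Theoretical Results

### 3.1 Two Extensions of R-RASP

**Definition 2 (Since counts and regular masks).** R-RASP[since] extends R-RASP with the operation

$$\#[j\le i\text{ since }Q]\,P(j).$$

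It counts the $j\le i$ such that $P(j)$ holds and $Q$ fails at all of $j+1,\dots,i$. R-RASP[reg] instead extends R-RASP with

$$\#[j\le i,\ g(j)\cdots g(i)\in B],$$

where $g$ and $B$ are as in a prefix product.

The first operation is a counter that $Q$ resets. The second counts the suffixes that lie in a regular language, so it subsumes the first.

**Definition 3 (Counting automaton).** A *counting automaton* is a deterministic finite automaton that reads from right to left and has integer weights on its transitions and states. Its value on a word is the sum of the weights of the transitions taken, plus the weight of the last state.

### 3.2 Single Heads

**Theorem 1 (A Margin Forces Counting).** *Let a stable head of dimension $d$ and scale $\rho$ have margin $\gamma$ on $\Omega$ up to length $n\le\infty$. Put*

$$J=\lceil1/\gamma\rceil,\qquad K=1+\big\lceil mJ\,(m\rho)^d\,(33/\gamma)^{d(J+1)}\big\rceil.$$

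*Then a counting automaton with at most $K$ states computes $F(w)$ for every nonempty $w\in\Omega$ with $|w|\le n-K$. Its weights have absolute value at most $2\rho(m+K)+1$.*

*Proof idea.* Each suffix reads the state through a linear functional. If many suffixes behave differently, we can find functionals whose differences are small and lie at well-separated scales. We then shorten a long prefix one symbol at a time. The outputs drift apart slowly and at very different speeds, so at some moment they spread around $\mathbb R/\mathbb Z$. One of them then violates the margin. The full proof is in Appendix A.1.

The outputs need not be close to integers, since $\gamma$ may be arbitrarily small. Linearity is essential. The non-expansive updates $x\mapsto x+1$ and $x\mapsto\max(x-1,0)$ give integer outputs that no counting automaton computes.

**Corollary 2 (Training Length).** *Suppose two heads satisfy the hypotheses of Theorem 1 with the same $d,\rho,\gamma,\Omega,n$. If their rounded outputs agree on $\Omega$ up to length $4K$, then they agree on $\Omega$ up to length $n-K$.*

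*For fixed $\rho,\gamma,m$, we have $4K=2^{O(d)}$. Length $2^{\Omega(d)}$ is necessary, already for $\rho=2$, $\gamma=\frac14$, $m=1$ and $n=\infty$.*

Take one head as the target and the other as a student that fits it up to length $4K$. The student cannot err at length $\ell$ unless it loses its margin by length $\ell+K$. The proof is in Appendix A.2.

### 3.3 Deep and Hybrid Models

**Theorem 3 (Exact Characterizations).** *The following hold for the networks of Section 2.1, with or without attention.*

1. *Reliable networks recognize exactly the languages of* R-RASP[reg].
2. *Reliable networks with Euclidean heads recognize exactly the languages of* R-RASP[since]*. So do reliable networks with Gated DeltaNet heads.*

*Every language in these classes is recognized using heads that have margin $\frac12$ on all letter sequences.*

*Proof idea.* Theorem 1 turns each head into counts with regular masks. In a Euclidean head, strict convexity of the norm limits how often a count can be duplicated, and resets then suffice. Conversely, every operation has an implementation with integer states. See Appendix A.3.

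We also obtain a two-sided version of the generalization guarantee of Anonymous (2026), with the margin replacing finite precision of the recurrent weights. Say that a network has *complexity at most $C$* if $C$ bounds $d,\rho,m,1/\gamma$ for every recurrent head, as well as the description length of everything except the real parameters of those heads.

**Corollary 4 (Length Generalization).** *Fix a language $L$ and one of the three head families in Theorem 3.*

1. *$L$ is in the corresponding class if and only if there is a $C$ such that, for every $n$, some network of complexity at most $C$ is reliable and correct up to length $n$.*
2. *For every $C$ there is an $N_0$ with the following property. Any network of complexity at most $C$ that is reliable up to length $n$ and correct up to length $N_0$ is correct up to length $n-N_0$.*

The proof is in Appendix A.4.

### 3.4 Limits of Euclidean Recurrences

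Consider a ledger with a total and a pending amount, both initially zero. Its four operations are:

- $\mathtt i$ adds one to the pending amount;
- $\mathtt c$ commits the pending amount to the total and clears it;
- $\mathtt r$ clears the pending amount without committing it;
- $\mathtt d$ subtracts one from the total.

Write $\operatorname{bal}(w)$ for the total, and let LEDGER be $\{w:\operatorname{bal}(w)\ge0\}$. Let RESET consist of the words over $\{\mathtt i,\mathtt d,\mathtt r\}$ with at least as many $\mathtt i$ as $\mathtt d$ after the last $\mathtt r$ (in the whole word, if there is no $\mathtt r$).

One head computes $\operatorname{bal}$ from the state (total, total + pending). A commit copies the second coordinate to the first, and a rollback copies the first to the second. These maps are non-expansive in the maximum norm. They are the rank-one copy updates used in the expressivity analysis of RWKV-7 (Peng et al., 2025).

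**Theorem 5 (Euclidean Recurrences Cannot Track a Ledger).** *Let $\mathcal G$ be a finite set of triples $(A,b,q)$ with $\|A\|_2\le1$. At each position, choose a triple as an arbitrary function of the input so far, update $s\leftarrow As+b$, and output $q^\top s$. Then the difference between the output and $\operatorname{bal}$ is unbounded on $\{\mathtt i,\mathtt c,\mathtt r\}^+$.*

*Consequently, in a network with Euclidean heads, no residual coordinate stays within bounded distance of $\operatorname{bal}$. No margin is assumed. The conclusion also holds if letters are arbitrary finite-valued functions of the prefix and attention is any mechanism with bounded outputs.*

*Proof idea.* A limiting argument assigns a direction in state space to each pending amount. An adversary then chooses between commit and rollback. After $k$ rounds, a vector of norm $O(\sqrt k)$ must be read as the number $k$. See Appendix A.5.

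**Corollary 6 (Strict Hierarchy).** R-RASP $\subsetneq$ R-RASP[since] $\subsetneq$ R-RASP[reg]. *The two separations are witnessed by* RESET *and* LEDGER*, respectively.*

In particular, no reliable Gated DeltaNet or Gated DeltaNet Hybrid recognizes LEDGER, at any depth. The proof is in Appendix A.6.

### 3.5 Weaker Margins

Rabin's theorem needs a margin at only one threshold. With unbounded state, this is no longer enough.

**Theorem 7 (Weaker Margins Admit Uncountably Many Languages).**

1. *For some regular $\Omega$, uncountably many languages have the form $\{w\in\Omega:f(w)<\frac34\}$, where $f$ comes from a stable head and takes no value in $(0.6,0.9)$ on $\Omega$.*
2. *Uncountably many languages are recognized by networks of Euclidean heads that have margin $\frac17$ on all letter sequences they actually receive.*

*Proof idea.* The input consists of growing blocks. Earlier blocks amplify small errors in later ones, so every malformed word ends far from the threshold. Well-formed words read off the digits of a real weight. See Appendix A.7.

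For real weights, no programming language can therefore characterize either weakening.

## 4 Discussion

**Related Work:** Rabin (1963) and Jeandel (2007) derive regularity from a margin and a compact state space. Schützenberger (1962) describes weighted automata that are exactly integer-valued and grow polynomially. Theorem 1 assumes neither compactness nor integrality. Its last step is the standard residual construction for sequential functions (see Choffrut, 2003). Its density argument uses nested intervals, in the spirit of Glasner's (1979) theorem on dilations.

For LRNNs, Merrill et al. (2026) give circuit upper bounds. Nowak et al. (2026) and Petty et al. (2026) classify finite-state behavior under fixed precision. Alsmann et al. (2026) show that diagonal models can express temporal logic with counting. The closest margin-based results are those of Li et al. (2026) and Rochau (2027), whose classification theorems concern finite automata or groups and assume bounded states. Rochau also gives lower bounds for tracking unbounded targets whose sensitivity to the prefix grows with the suffix. The obstruction in Theorem 5 is different, since a stable head does compute the balance.

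**Limitations & Future Work:** Our results concern exact behavior on all inputs of a given length. We do not show that gradient descent finds reliable networks, and trained networks need not be reliable. The margin protects against error in the output, but not against noise that accumulates in the state (see Chung et al., 2026).

Clipping matters for the separation: if a head could write an unclipped count, two Euclidean layers would compute the balance. Theorem 3 does not cover the logarithmic attention scaling of Anonymous (2026), although Theorem 5 does. The explicit training length applies to single heads. For deep models, even C-RASP has no computable bound (Yang et al., 2026).

## 5 Conclusion

A stable linear recurrence that keeps a margin from every rounding boundary computes nothing beyond a finite automaton with integer weights, whatever its real parameters. For reliable networks, this turns the R-RASP framework into an exact characterization. Gated DeltaNet adds the ability to reset a count, and general stable recurrences add the ability to copy one.

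## A Main Proofs

### A.1 A Margin Forces Counting

We may assume $n>K$. For a nonempty word $v=v_1\cdots v_\ell$, put $\varphi_v^\top=q_{v_\ell}^\top A_{v_\ell}\cdots A_{v_1}$. Then

$$f(uv)=\varphi_v^\top s_u+f(v),\qquad |\varphi_v^\top x|\le\|x\|,\qquad \|s_u\|\le\rho|u|.\tag{1}$$

For nonempty words of length at most $K$, write $v\sim v'$ if $h(v)=h(v')$ and $F(uv)-F(uv')$ is constant on

$$\{u:\ uv\in\Omega,\ |u|\le n-K\}.$$

This set depends only on $h(v)$, so $\sim$ is an equivalence relation.

**Lemma 1.** *The relation $\sim$ has at most $K-1$ classes.*

*Proof.* We use the following packing fact. A ball of radius $r$ in a normed space of dimension at most $d$ is covered by at most $(1+4/\epsilon)^d$ balls of radius $\epsilon r/2$. So any finite family in that ball has a subfamily of relative size at least $(1+4/\epsilon)^{-d}$ and diameter at most $\epsilon r$.

Suppose there are $K$ pairwise inequivalent words.

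*Step 1: separated scales.* By pigeonhole and packing, more than $(33/\gamma)^{dJ}$ of these words form a set $V_0$ in which:

- all $h(v)$ coincide;
- the fractional parts of the $f(v)$ lie in one interval of length $1/J\le\gamma$;
- the $\varphi_v$ have diameter at most $\gamma/(8m\rho)$ in the dual norm.

Given $V_{j-1}$, consider the convex hull of the differences $\varphi_v-\varphi_{v'}$ for $v,v'\in V_{j-1}$. It is the unit ball of a norm on its span, and the $\varphi_v$ lie in a translate of this ball. Packing with $\epsilon=\gamma/8$ gives a subset $V_j\subseteq V_{j-1}$ of relative size at least $(33/\gamma)^{-d}$. Define

$$\operatorname{osc}_j(x)=\max_{v,v'\in V_j}(\varphi_v-\varphi_{v'})^\top x.$$

By construction,

$$\operatorname{osc}_j(x)\le\tfrac\gamma8\operatorname{osc}_{j-1}(x)\qquad\text{for all }x\in\mathbb R^d,\ 1\le j\le J.\tag{2}$$

The set $V_J$ still contains two distinct words $v_*$ and $v'$.

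*Step 2: a slow path.* Two reals that are less than $2\gamma$ apart, and are each at distance at least $\gamma$ from $\mathbb Z+\frac12$, round to the same integer. The number $f(v_*)-f(v')$ is within $\gamma$ of an integer. Since $v_*\not\sim v'$, equation (1) therefore gives a word $u$ with $uv_*\in\Omega$, $|u|\le n-K$ and

$$|(\varphi_{v_*}-\varphi_{v'})^\top s_u|\ge\gamma.$$

For $0\le t\le|u|$, let $r_t$ be a shortest word with $h(r_t)=h(u_1\cdots u_t)$. Then $|r_t|\le\min(t,m-1)$. Put

$$u^{(t)}=r_tu_{t+1}\cdots u_{|u|},\qquad x_t=s_{u^{(t)}}.$$

Every word $u^{(t)}v$ with $v\in V_0$ lies in $\Omega$ and has length at most $n$.

The difference $x_{t-1}-x_t$ is the image of $s_{r_{t-1}u_t}-s_{r_t}$ under a product of transitions. Its norm is therefore at most $2m\rho$. Hence, for each $v\in V_0$, the function

$$g_v(t)=f(u^{(t)}v)-f(u^{(t)}v_*)=(\varphi_v-\varphi_{v_*})^\top x_t+f(v)-f(v_*)$$

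changes by at most $\gamma/4$ per step. Moreover $x_0=s_u$ and $\|x_{|u|}\|\le m\rho$, so

$$\operatorname{osc}_J(x_0-x_{|u|})\ge\gamma-\gamma/8\ge\gamma/2.$$

*Step 3: nested intervals.* We construct integer intervals $[0,|u|]=I_J\supseteq\dots\supseteq I_0$ such that the endpoints $t,t'$ of $I_j$ satisfy $\operatorname{osc}_j(x_t-x_{t'})\ge\gamma/2$.

Given $I_j$, inequality (2) yields $\operatorname{osc}_{j-1}(x_t-x_{t'})\ge4$. So some $v_j\in V_{j-1}$ has $|g_{v_j}(t)-g_{v_j}(t')|\ge2$. Thus $g_{v_j}$ crosses an interval $[z,z+\gamma]$ with $z\equiv j/J\pmod1$.

Take the first time it reaches the far side of this interval, and the last earlier time at which it is on the near side. Let $I_{j-1}$ consist of the times strictly between them. Then

$$g_{v_j}\in(z,z+\gamma)\quad\text{throughout }I_{j-1}.\tag{3}$$

Steps have size at most $\gamma/4$, so the values of $g_{v_j}$ at the endpoints of $I_{j-1}$ differ by at least $\gamma/2$. Since $v_j,v_*\in V_{j-1}$, the construction continues.

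Finally, fix $t\in I_0$ and put $y=f(u^{(t)}v_*)$. Because $1/J\le\gamma$, some $j\in\{1,\dots,J\}$ has $y+j/J\in[\frac12-\gamma,\frac12]+\mathbb Z$. By (3),

$$f(u^{(t)}v_j)\in\big(\tfrac12-\gamma,\tfrac12+\gamma\big)+\mathbb Z.$$

This contradicts the margin. □

*Proof of Theorem 1.* By Lemma 1, there is an $i\in\{1,\dots,K-1\}$ such that every word of length $i+1$ is equivalent to a word of length at most $i$. Choose a representative of length at most $i$ from every class that has one. The states are these representatives and the initial state $\varepsilon$.

For a state $v$ and a letter $a$, let $\delta(v,a)$ be the representative equivalent to $av$. Give this transition the constant weight

$$c(v,a)=F(uav)-F(u\,\delta(v,a)),$$

where $uav\in\Omega$ and $|u|\le n-K$. If no such $u$ exists, use weight zero. Give a nonempty state $v$ the weight $F(v)$, and give $\varepsilon$ weight zero. We can take $|u|<m$, so (1) gives the bound on the weights.

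Let $w\in\Omega$ with $1\le|w|\le n-K$. Suppose the automaton reaches $v$ after reading the letters to the right of position $t$. By induction, $w_1\cdots w_tv\in\Omega$, and $F(w)$ equals $F(w_1\cdots w_tv)$ plus the weights collected so far. At $t=0$, this is the value of the automaton. □

### A.2 Training Length

*Proof of Corollary 2.* We may assume $n-K>4K$. Apply Theorem 1 to both heads. In each automaton, the state determines whether the word read lies in $\Omega$.

The value multiplied by the indicator of $\Omega$ thus has a linear representation of dimension $2K$. For each state, it keeps the indicator of that state and the product of this indicator with the running sum. The difference of the two functions has dimension $4K$. The span of its reachable vectors stabilizes within $4K$ steps, so if the difference vanishes up to that length, it vanishes everywhere.

The lower bound uses the construction of Ambainis & Freivalds (1998). Let $p$ be prime and put $r=\lceil32\ln(2p)\rceil$. Hoeffding's inequality and a union bound give residues $k_1,\dots,k_r$ with

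$$\Big|\frac1r\sum_i\cos(2\pi k_it/p)\Big|\le\frac14\qquad\text{whenever }p\nmid t.$$

Let $A$ rotate the $i$th plane of $\mathbb R^{2r}$ by $2\pi k_i/p$. Let $z$ be a unit vector with equal weight in all planes. The one-letter head with $b=(A-I)z$ and $q=z$ has $f(a^t)=z^\top A^tz-1$.

This head has margin $\frac14$. It outputs $0$ if $p\mid t$ and $-1$ otherwise. So it first differs from the constant head $-1$ at length $p=2^{\Omega(d)}$. □

### A.3 Exact Characterizations

**Lemma 2.** *Let a Euclidean head have a margin on $\Omega$ at all lengths. Then $F$ is computed on $\Omega$, from left to right, by a finite control with finitely many integer counters. The control does not inspect the counters. It chooses their increments and resets, and the signed sum of counters to output.*

*Proof.* Take the automaton of Theorem 1, and let the *register* $R_v(u)$ be its value on $u$ when started in state $v$. Then

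$$R_v(ua)=R_{\delta(v,a)}(u)+c(v,a),$$

and $R_v(u)=F(uv)$ whenever $uv\in\Omega$ is nonempty.

*Step 1: types.* For each $\mu$ in the image of $h$, let $P_\mu$ be the orthogonal projection whose kernel is

$$\{\varphi:\ \varphi^\top s_u\text{ is bounded on }h^{-1}(\mu)\}.$$

A nonempty state $v$ is *admissible* at $\mu$ if $uv\in\Omega$ for $h(u)=\mu$. Its *type* is $P_\mu\varphi_v$, and its *level* is the Euclidean norm of its type.

By (1), admissible registers of the same type differ by at most a constant $B$ on $h^{-1}(\mu)$. The control stores $\mu$ and all registers modulo $2B+1$, so it knows these differences. We therefore keep one register per type. Each kept register equals a kept register from the previous position, its *source*, plus an increment known to the control.

*Step 2: no duplication within a level.* If $\varphi^\top s_u$ is bounded on $h^{-1}(\mu h(a))$, then $(A_a^\top\varphi)^\top s_u$ is bounded on $h^{-1}(\mu)$. Hence $T=P_\mu A_a^\top$ satisfies $T=TP_{\mu h(a)}$. Since $\delta(v,a)\sim av$ and $\varphi_{av}=A_a^\top\varphi_v$, a register of type $\xi$ has a source of type $T\xi$.

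We have $\|T\|_2\le1$, so the source has no higher level. Suppose distinct types $\xi,\xi'$ had the same source type $\zeta$, with all three at the same level. Then

$$\|T(\xi+\xi')\|_2=2\|\zeta\|_2>\|\xi+\xi'\|_2,$$

which is impossible. So each register has at most one successor at its own level, and the same-level links form disjoint paths through time. We call these paths *threads*.

Whenever the prefix is in $\Omega$, we also keep the output register $R_\varepsilon$, at a new highest level. It is never a source.

*Step 3: counters.* Each counter is attached to a thread. It receives that thread's increments, and stays fixed once the thread ends. Each register is represented by a signed list of counters. In this list, the signs of the counters attached to its own thread sum to one. For every other thread, they sum to zero.

Initially, each register has one counter holding its initial value. A register that continues a thread inherits the list of its source. A register that starts a thread takes the list of its source and appends two counters, both reset just before the current increments:

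- one with sign $-1$, attached to the thread of the source;
- one with sign $+1$, attached to the new thread.

Both rules preserve the values and the sign condition. A list grows only when the level rises, so all lists have bounded length. A bounded pool of counters therefore suffices, with counters reused once they appear in no list. The control stores the lists and attachments. □

*Proof of Theorem 3.*

**From networks to programs.** We show by induction over layers that every residual coordinate equals a program value divided by a fixed integer. Rational affine maps preserve this form. ReLU, Heaviside and clipping use comparisons and conditionals. Hence the letter at each position is definable.

For a recurrent head, apply Theorem 1. The transition taken at position $j$, when reading leftward from $i$, is a regular property of the letters at $j,\dots,i$. The sum of transition weights is therefore an integer combination of counts with regular masks. The weight of the last state is given by a prefix product.

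For a Euclidean head, apply Lemma 2 instead. Prefix products determine the actions of the control. Each counter is an integer combination of since counts, one for each possible increment. Initial values are folded into the first increment.

For attention, fix the query letter. The output is a bounded ratio of two rational linear forms in the letter counts, with positive denominator. Finitely many linear comparisons determine its rounded value, as in Yang et al. (2025a).

**From programs to networks.** After splitting conditionals into cases, each comparison is a Boolean combination of earlier predicates and linear inequalities between counts. MLPs evaluate these. It remains to implement counts and prefix products. All transitions, writes and queries below are integral, which gives margin $\frac12$ on every letter sequence.

For a regular mask, index the coordinates by monoid elements. On the element $g$, use $Ae_x=e_{xg}$ and $b=e_g$. This head is stable in the $\ell_1$ norm, and coordinate $x$ counts the suffixes with product $x$. Writing only at the first position, which a count detects, gives the prefix product.

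For Gated DeltaNet, we use three scalar heads with $k=1$.

- *Position parity:* $\alpha=1$, $\beta=2$ and $v=\frac12$ give $s\leftarrow1-s$.
- *Since counts:* take $\beta=2$, $v=(-1)^iP(i)/2$ and $q=(-1)^i$. Set $\alpha=0$ where $Q$ holds, and $\alpha=1$ elsewhere.
- *Latches:* with $\alpha=1$, the choice $\beta=0$ keeps the state and $\beta=1$ overwrites it.

Every finite automaton is simulated by a cascade of latches and permutation automata (Krohn & Rhodes, 1965). We implement permutations by spreading them over several positions, following Peng et al. (2025) and Siems et al. (2025). A one-hot state is written at the first position. Afterwards, $\alpha=1$, $\beta=2$, $v=0$ and $k=(e_i-e_j)/\sqrt2$ apply the transposition $(i\ j)$.

Given the position modulo $r-1$, a head can apply $(1\ 2),\dots,(r-1\ r)$ cyclically. Their product is an $r$-cycle, so this determines the position modulo $r(r-1)$. By induction, every modulus is available.

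For a permutation automaton on $r$ states, cut the input into blocks of length $r-1$. Latches written cyclically retain the inputs of the current and previous blocks. During each block, the head applies the previous block's product as at most $r-1$ transpositions. An MLP corrects for the delay using the latches. □

### A.4 Length Generalization

*Proof of Corollary 4.* Replace each recurrent head by its automaton from Theorem 1. The network's behavior is unchanged up to length $n-K$, where $K$ depends only on $C$. There are finitely many resulting systems, and their languages are in R-RASP[reg] by the preceding proof.

Choose $N_0\ge K$ so that each of these languages other than $L$ differs from $L$ by length $N_0$. If $n\le2N_0$, part 2 is immediate. Otherwise the replacement system is correct up to length $N_0$, so it recognizes $L$. This proves part 2. It also proves part 1 for stable heads, since Theorem 3 supplies a network for every language in the class.

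For Euclidean heads, suppose suitable networks exist for all $n$. Rescale their states so that $\|q_a\|_2\le1$ and $\|b_a\|_2\le C$. Pass to a subsequence on which the discrete data, including each $\Omega$, are constant and the real parameters converge.

The limit heads are Euclidean and have margin $1/C$ at all lengths. By this margin, their rounded outputs on each fixed word of $\Omega$ agree with those of all sufficiently late heads. Induction over layers shows that the limit network is reliable and recognizes $L$. Theorem 3 now applies. □

### A.5 Tracking a Ledger

*Proof of Theorem 5.* All norms here are Euclidean. Let $\rho$ bound the norms of all $b$ and $q$, and suppose the error is at most $C$.

A *controller* is a map $T:\{\mathtt i,\mathtt c,\mathtt r\}^+\to\mathcal G$. From an initial state $s$, its output on $v$ is $\psi_v^\top s+o_v$, where $\psi_v$ and $o_v$ depend only on $T$ and $v$. We make two definitions.

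- $T$ is *valid* if, for some $s$, any two of the errors $\psi_v^\top s+o_v-\operatorname{bal}(v)$ differ by at most $2C$.
- A vector $y$ *stores* $\lambda$ for $T$ if $\psi_v^\top y=\lambda$ for all $v$. This implies $\lambda\le\rho\|y\|$.

The given controller is valid.

**Claim.** *For every valid $T$, there are a vector $p$ with $\|p\|\le\rho$, matrices $M,A_{\mathtt c},A_{\mathtt r}$ of norm at most one, and valid controllers $T_{\mathtt c},T_{\mathtt r}$ such that:*

1. *if $y$ stores $\lambda$ for $T$, then $A_\sigma My$ stores $\lambda$ for $T_\sigma$, for $\sigma\in\{\mathtt c,\mathtt r\}$;*
2. *$A_{\mathtt c}p$ stores $1$ for $T_{\mathtt c}$, and $A_{\mathtt r}p$ stores $0$ for $T_{\mathtt r}$.*

Start from a state that witnesses validity. Let $s_n$ be the state after $\mathtt i^n$, and let $M_n$ be the product of the transitions used. Since $\mathcal G$ is finite, there is a subsequence along which $M_n\to M$, $s_n/n\to p$, and $T(\mathtt i^nw)$ is eventually constant for each $w$. Let $A_\sigma$ be the eventual matrix of $T(\mathtt i^n\sigma)$, and let $T_\sigma(v)$ be the eventual value of $T(\mathtt i^n\sigma v)$.

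Property 1 follows by taking limits. For property 2, use

$$\operatorname{bal}(\mathtt i^n\sigma v)=n\,[\sigma=\mathtt c]+\operatorname{bal}(v),$$

divide the output by $n$, and take limits.

To check validity, write $\psi_v,o_v$ for the coefficients of $T_\sigma$, and $s_n'$ for the state after $\mathtt i^n\sigma$. For every pair $v,v'$ and all large $n$ in the subsequence,

$$\big|(\psi_v-\psi_{v'})^\top s_n'+o_v-o_{v'}-\operatorname{bal}(v)+\operatorname{bal}(v')\big|\le2C.$$

Project $s_n'$ onto the span of all the differences $\psi_v-\psi_{v'}$. Finitely many differences span this space, so the projections are bounded. Any limit point witnesses validity. This proves the claim.

We finish with a potential argument as in the perceptron bound (Novikoff, 1962). Apply the claim once with $\sigma=\mathtt c$. This gives a valid controller and a vector $e$ that stores $1$, with $\|e\|\le\rho$. Put $y=0$.

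Now apply the claim repeatedly. In each round, put $z=2p-Me$. Then $\|z\|\le3\rho$, the vector $A_{\mathtt c}z$ stores $1$ for $T_{\mathtt c}$, and $A_{\mathtt r}z$ stores $-1$ for $T_{\mathtt r}$.

- If $\langle My,z\rangle\le0$, choose $\sigma=\mathtt c$ and replace $y$ by $A_{\mathtt c}(My+z)$.
- Otherwise, choose $\sigma=\mathtt r$ and replace $y$ by $A_{\mathtt r}(My-z)$.

Replace $e$ by $A_\sigma Me$, and $T$ by $T_\sigma$. The value stored by $y$ increases by one, while $\|y\|^2$ increases by at most $9\rho^2$. After $k$ rounds we have $k\le3\rho^2\sqrt k$, which fails for large $k$.

For the statement about networks, concatenate the states of all recurrent heads. The joint transition is block diagonal and has norm at most one. A residual coordinate is piecewise affine, with finitely many pieces, in the embedding and the head outputs. Embeddings, attention outputs and rounding errors are bounded. So the coordinate equals $q^\top s+O(1)$, where $q$ is chosen from a finite set as a function of the prefix. □

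### A.6 Strict Hierarchy

For an R-RASP[since] program, let $x(w)$ be the vector of its ordinary and since counts after $w$. Let $\tau(w)$ be the least $t\ge1$ such that $w\mathtt d^t$ is rejected, when one exists.

**Lemma 3.** *There is a finite set of affine maps such that, whenever $\tau(w)$ exists, it equals $\ell(x(w))$ for one of these maps $\ell$.*

*Proof.* Fix the values of the prefix products after $w$. There are finitely many possibilities. We show, by induction along the program, that each value after $t$ further symbols $\mathtt d$ is Presburger-definable from $(x(w),t)$. Pointwise operations preserve definability.

Consider the predicates that feed a count or a prefix product. By quantifier elimination, the time axis splits into boundedly many intervals with definable endpoints, on each of which these predicates have a fixed period. The pattern on each interval is also definable.

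The number of times in an interval and a residue class is definable, and so is the last time a predicate holds. This handles both kinds of count. Powers in a finite monoid are eventually periodic, which handles prefix products.

Thus $\tau$ is a Presburger-definable function of $x(w)$. Its graph is semilinear (Ginsburg & Spanier, 1966), so it has finitely many affine pieces. □

*Proof of Corollary 6.* RESET compares two since counts. LEDGER is in R-RASP[reg] by the head of Section 3.4 and Theorem 3.

Suppose LEDGER had an R-RASP[since] program. On $\{\mathtt i,\mathtt c,\mathtt r\}^+$, we would have $\tau=\operatorname{bal}+1$. The vector $x$ evolves by diagonal zero-one matrices and zero-one writes. By Lemma 3, finitely many affine maps would read the balance from it. This contradicts Theorem 5.

Suppose RESET had an R-RASP program. Its counts change by at most one per symbol. Let $\Lambda$ bound the Lipschitz constants of the maps in Lemma 3 for the maximum norm, and let $k$ exceed their number. Choose $n_k,\dots,n_1$ in this order so that

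$$n_j>(\Lambda+1)T_j,\qquad T_j=\sum_{l>j}(n_l+1).$$

The word $w_j=\mathtt i^{n_1}\mathtt r\cdots\mathtt r\,\mathtt i^{n_j}$ has $\tau(w_j)=n_j+1$. Some $j<j'$ use the same affine map, so $n_j-n_{j'}\le\Lambda T_j$. Since $n_{j'}\le T_j$, this contradicts the choice of $n_j$. □

### A.7 Weaker Margins

*Proof of Theorem 7.* First choose $\theta_1,\dots,\theta_{16}$ such that

$$D(t):=\sum_i\sin^2(\pi t\theta_i)\ge\tfrac14|t|^{-1/4}\qquad\text{for all integers }t\ne0.$$

Such a choice exists. For uniform $\theta_i$, the probability that every $t\theta_i$ is within $\frac14|t|^{-1/8}$ of an integer is $2^{-16}t^{-2}$. These probabilities sum to less than one, and $\sin^2(\pi y)\ge4\operatorname{dist}(y,\mathbb Z)^2$.

Let $\Omega$ consist of the words $\prod_{j=1}^N\mathtt a^{n_j}\mathtt b^{k_j}\#$ with $N\ge2$ and positive exponents, whose first two blocks are *honest*. Block $j$ is honest if $k_j=29+j$ and $n_j=2^{k_j}$. The language $\Omega$ is regular.

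For $E\subseteq\{4,5,\dots\}$, put $\xi=\sum_{e\in E}2^{-10e}$ and $\lambda=\frac34$. Define

$$f=\sin^2(\pi\xi n_N)+\sum_{j\ge2}n_{j-1}\big(\lambda^{k_j}-\lambda^{k_{j-1}+1}\big)^2+\sum_{j\ge1}n_j4^{-k_j}+\sum_{j\ge3}n_{j-2}\,D(n_j-2n_{j-1}).$$

**A stable head computes $f$.** After expansion, each summand of the three sums is a fixed linear combination of real parts of products

$$n_{j-i}\prod_{l=0}^i y_l^{\,n_{j-i+l}}z_l^{\,k_{j-i+l}},\qquad i\le2,\quad y_0=1,\quad|y_l|,|z_l|\le1.$$

For each such product, use complex registers $R_0,\dots,R_i$ and an accumulator.

- On $\mathtt a$, multiply each $R_l$ by $y_l$ and add one to $R_0$.
- On $\mathtt b$, multiply each $R_l$ by $z_l$.
- On $\#$, add $R_i$ to the accumulator, shift the other registers up by one index, and clear $R_0$.

The linear parts of these updates do not increase the sum of the moduli.

For the first term of $f$, put $\omega=\exp(2\pi\sqrt{-1}\,\xi)$ and update $R\leftarrow\omega R+1-\omega$ on $\mathtt a$. On $\#$, overwrite an output register with $R$ and clear $R$. Half the real part of the output register is $\sin^2(\pi\xi n_N)$. This pair of registers is also a Euclidean head on its own.

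**Dishonest words have $f\ge1$.** All terms of $f$ are nonnegative. Let $j\ge3$ be the first dishonest block, and put $k=29+j\ge32$.

- If $k_j\ne k$, the first sum is at least $2^{k-1}(\lambda^k/4)^2=(9/8)^k/32>1$.
- If $k_j=k$ and $n_j>8^k$, the second sum exceeds $2^k$.
- Otherwise $1\le|n_j-2n_{j-1}|\le8^k$, and the third sum is at least $2^{k-4}8^{-k/4}=2^{k/4-4}>1$.

**Honest words read the set $E$.** On a word whose blocks are all honest, the three sums total at most $2^{-29}$. If $k_N+1\in10E$, the fractional part of $2^{k_N}\xi$ lies in $[\frac12,\frac12+2^{-10}]$, and the first term exceeds $0.99$. Otherwise it lies in $[0,\frac14+2^{-11}]$, and the first term is below $0.51$.

So $f$ avoids $(0.6,0.9)$ on $\Omega$, and $f<\frac34$ exactly on the honest words with $k_N+1\notin10E$. Distinct sets $E$ give distinct languages. This proves part 1.

For part 2, honesty is definable in R-RASP[since]. Keep separate resettable counts for the latest odd block and the latest even block. At each $\#$ after the first, check that $n_j=2n_{j-1}$ and $k_j=k_{j-1}+1$. Theorem 3 gives a reliable Euclidean network that tests whether the prefix is an honest word of $\Omega$.

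On top of it, place the Euclidean head for $\frac23\sin^2(\pi\xi n_N)$, with query zero unless this test succeeds. On actual inputs, its outputs lie in $[0,0.34]\cup[0.66,\frac23]$, so it has margin $\frac17$ there. Accept when the test succeeds and the rounded output is zero. This recognizes the same uncountable family of languages. □
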